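# Top-K Search without an Underlying Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We look for the top $k$ of $N$ items when each pair can be compared only once and the items need not have a ranking. We assume only that a comparison between a top item and a non-top item is wrong independently with probability $q<1/2$. An adversary who sees these errors may correct any of them and chooses all other outcomes. For every fixed $q\in(0,1/2)$ and every $k\le N/2$, we determine up to constant factors how many items must be misclassified, and we attain this number in polynomial time. When each pair is observed with probability $p$, it is $\Theta(\min\{k,\ p^{-1}\log(2+Np)\})$. When pairs are chosen adaptively, $O(N\log(2+k/\log N))$ comparisons leave $O(\log N)$ items misclassified. This number of comparisons is optimal once $k$ exceeds a large multiple of $\log N$. If $q$ approaches $1/2$, the error of our polynomial-time method for random comparisons stays within a factor $O(\log\frac{4}{1-2q})$ of the minimax error.

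## 1 Introduction

Suppose we want the best $k$ of $N$ items, our only evidence is pairwise comparisons, and repeating a comparison gives no new information. Eriksson [1] studied this problem when the items have an unknown ranking. He analyzed randomly-chosen comparisons without errors. For adaptively-chosen comparisons with errors, he gave a voting method that targets the top $O(\log N)$ items with $O(N\log^2N)$ comparisons. He left open both noisy random comparisons and other models of noise.

A ranking is a strong assumption for this task. A set of papers can be clearly better than the other submissions although there is no consistent order among the good papers, or among the rest. We ask whether the ranking is needed at all. We assume only that there is a set $S$ of $k$ items whose members tend to beat non-members. Comparisons on the same side of this boundary are arbitrary. They may be cyclic, and they may be chosen to mislead after the noise is known.

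Counting wins fails in this setting. Take $k=o(N)$, let comparisons across the boundary be wrong with a fixed probability $q>0$, and order the non-members without error. About $qN$ non-members then have more wins than every member of $S$. Methods that refine an approximate order do not apply either, since there is no order to refine.

We show that the problem nevertheless has an efficient solution. Let $k\le N/2$, and put

$$\gamma=1-2q,\qquad r_p=\frac{\log(2+Np\gamma^2)}{p\gamma^2},\qquad \ell=\log_2\frac4\gamma. \tag{1}$$

The algorithms are given $k$, $p$ and $q$. The lower bounds assume that $q$ is bounded away from zero.

* **Randomly-chosen comparisons.** If each pair is observed with probability $p$, the minimax number of misclassified items is $\Theta(\min\{k,r_p\})$. A polynomial-time algorithm misclassifies $O(\min\{k,\ell r_p\})$ items, for all $k$, $p$ and $q$ (Theorems 3.1 and 5.1).
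* **Adaptively-chosen comparisons.** If $\gamma\ge N^{-1/10}$, a polynomial-time algorithm misclassifies $O(\ell r_1)$ items using $O(N\gamma^{-2}\log(2+k/(\ell r_1)))$ comparisons. This many comparisons are necessary for that accuracy when $k$ is at least a large multiple of $\ell r_1$ (Theorems 4.1 and 5.2).

For fixed $q$, the factor $\ell$ is a constant.

The method rests on a self-reduction. Given an estimate of $S$, the missed members beat all other rejected items, up to noise. They therefore form a small top set among the rejected items. The main step finds a list, only a constant factor longer than the current error bound, that contains most of this small set. Reclassifying the listed items halves the error bound.

### 1.1 Related Work

With an underlying ranking and unrepeatable comparisons, Braverman and Mossel [2] sort to within $O(\log N)$ positions in time $N^{O(\gamma^{-4})}$. Geissmann et al. [3] take $O(N\log N)$ time for a common error probability below $1/4$. For random comparisons, Mao, Weed and Rigollet [4] find the minimax rate of sorting, even when an adversary may correct errors. Their efficient algorithm requires equal error probabilities. Graf, Carpentier and Verzelen [5] obtain efficient level-set estimates, optimal up to polylogarithmic factors, under strong stochastic transitivity. Makarychev et al. [6] approximate the feedback arc set cost of a perturbed acyclic graph. With repeatable comparisons and a ranking, exact top-$k$ selection at fixed noise and confidence costs $\Theta(N\log(2k))$ comparisons [7].

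Without a ranking, Shah and Wainwright [8] recover the items with the highest average winning probability, which may be disjoint from $S$. Top cycles and related sets have been studied with repeatable comparisons [9, 10] and with noiseless ones [11]. Our model is a directed relative of the semi-random graph models in [12, 13], where only the edges across a cut are random. For semi-random planted cliques, known efficient algorithms need size at least about $\sqrt N$ [14]. We know of no earlier efficient recovery guarantee for the model studied here.

Several ingredients come from elsewhere. Controlling a semidefinite program by Grothendieck's inequality follows Guédon and Vershynin [15]. Choosing a maximally spread solution of a relaxation is an idea from list-decodable regression [16, 17]. Our panels are maximal lotteries [18, 19] with bounded weights, and they take the place of the voting items of [1]. The sampling scheme in Section 4 follows Floyd and Rivest [20].

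### 1.2 Paper Organization

Section 2 defines the model. Sections 3 and 4 treat random and adaptive comparisons. Section 5 states the lower bounds, Section 6 concludes, and the Appendix contains the detailed proofs.

## 2 Top-K Search and Notation

Let $X=\{1,\dots,N\}$. The unknown top set is $S\subset X$, with $|S|=k$ and complement $\bar S$. We assume $1\le k\le N/2$, since reversing all comparisons exchanges $S$ and $\bar S$. A *comparison matrix* $\mathbf C$ is skew-symmetric, with $c_{ij}=1$ if $i$ beats $j$ and $c_{ij}=-1$ if $j$ beats $i$.

**Definition 1.** *In the **boundary model**, each pair $(i,j)\in S\times\bar S$ receives an independent sign $\xi_{ij}$, equal to $-1$ with probability $q$. An adversary sees $S$ and these signs, and chooses any comparison matrix such that*

$$c_{ij}\ge\xi_{ij}\quad\text{for all }(i,j)\in S\times\bar S.$$

This includes every ranking observed with independent errors of pair-dependent probability at most $q$.

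**Definition 2.** *The **error** of an estimate $\hat S$ is $|\hat S\,\triangle\, S|$.*

Adding or removing arbitrary items until $|\hat S|=k$ at most doubles the error. We make this adjustment to every final output, so its error is also at most $2k$.

For a nonnegative vector $u$, we write $|u|=\sum_iu_i$. The norm $\|\cdot\|$ is Euclidean, and logarithms are natural unless marked. Constants in upper bounds are absolute. Since $\log(2+Ny)/y$ decreases in $y$, we always have $r_p\ge\log(2+N)$.

## 3 Top-K Search Using Randomly-Chosen Comparisons

Each unordered pair is observed independently with probability $p$, with indicator $\Omega_{ij}=\Omega_{ji}$. The adversary may also see $\Omega$. The algorithm receives $A_{ij}=\Omega_{ij}c_{ij}$. Set

$$\mu=p\gamma,\qquad \alpha=2^{-22},\qquad r=\lceil C_0r_p\rceil,$$

where $C_0$ is a large absolute constant. We use randomness only through the following property. Call vectors $(a_i),(b_j)$ a *test* if they all have norm at most one and all products $\langle a_i,b_j\rangle$ are nonnegative.

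**Definition 3.** *The pair $(A,S)$ is **separated** if the following hold.*

**(P1)** *For every $H\subseteq X$, with $n=\max\{|H|,r\}$, and every test indexed by $i\in H\cap S$ and $j\in H\setminus S$,*

$$\sum_{i,j}\langle a_i,b_j\rangle(A_{ij}-\mu)\ \ge\ -\mu n\Big(\alpha\min\Big\{\sum_i\|a_i\|^2,\sum_j\|b_j\|^2\Big\}+r\Big).$$

**(P2)** *For all $u\in[0,1]^S$ and $v\in[0,1]^{\bar S}$,*

$$u^{\top}Av\ \ge\ \tfrac12\mu|u||v|-\mu r(|u|+|v|+r).$$

**(P3)** *For all $U,V\subseteq X$,*

$$\sum_{i\in U,j\in V}|A_{ij}|\ \le\ 2p|U||V|+\mu r(|U|+|V|+r).$$

Separation is preserved, with the same $r$, when we restrict to a subset of the items. It is also preserved when $(A,S)$ is replaced by $(-A,\bar S)$.

**Lemma 1.** *Suppose $r\le N$. With probability at least $1-N^{-2}$, the pair $(A,S)$ is separated for every choice of the adversary.*

We use two tools. The first is a weighted set of voting items that few items can beat.

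**Definition 4.** *Let $K\le|H|$ be a positive integer, and let $\mathcal P=\{y\in[0,1]^H:|y|=K\}$. A **$K$-panel** for $A$ on $H$ is a vector $y\in\mathcal P$ with $z^\top Ay\le0$ for all $z\in\mathcal P$.*

Since $A$ is skew-symmetric, the game with payoff $z^\top Ay$ has value zero. A panel therefore exists and can be found by linear programming.

Suppose $H$ contains at most $m$ members of $S$. A panel may include them, and their votes on other members are arbitrary. We take $K$ of order $m/\gamma$ to outweigh these votes, which yields a list of length $O(m/\gamma)$. The second tool shortens the list to $O(m)$.

**Definition 5.** *Let $n=\max\{|H|,r\}$. The **relaxation** $\mathcal R(H,\bar s)$ consists of the Gram matrices of vectors $v_0$ and $(v_i)_{i\in H}$ satisfying $\|v_0\|=1$, $\langle v_0,v_i\rangle=\|v_i\|^2$, and the constraints below. Write*

$$f_i=\|v_i\|^2,\qquad Y_{ij}=\langle v_i,v_j\rangle,\qquad D_{ij}=f_i-Y_{ij}.$$

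**(R1)** *For all $i,j\in H$, we have $0\le Y_{ij}\le f_i$ and $\sum_{j'\in H}Y_{ij'}\le\bar sf_i$.*

**(R2)** *For every test indexed by $i,j\in H$,*

$$\sum_{i,j}\langle a_i,b_j\rangle D_{ij}(A_{ij}-\mu)\ \ge\ -\mu n\Big(\alpha\sum_if_i\|a_i\|^2+r\Big).$$

Here $f_i\in[0,1]$ stands for "$i$ is a top item", and $D_{ij}$ stands for "$i$ is a top item and $j$ is not". The constraints are linear in the Gram matrix, so the relaxation is convex. The *true point* has $v_i=v_0$ for $i\in S$ and $v_i=0$ otherwise. By (P1), it is feasible whenever $|S\cap H|\le\bar s$.

The key fact is that, for small $\bar s$, no feasible point can spread much of its mass over all of $H$. If it did, it would describe many nearly disjoint candidate sets, each of which beats the others. We prove this by testing a feasible point against its own transpose, which cancels every comparison, including the adversarial ones. The most spread feasible point then identifies half of $H$ that can be discarded.

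---

**Algorithm 1: Shortlist$(H,A,m)$**

**Given:** A set $H$ and a bound $m\ge4r$ on $|S\cap H|$.

**Method:**

1. Let $K=\lceil40m/\gamma\rceil$. If $|H|\ge K$, find a $K$-panel $y$ on $H$ and replace $H$ by $\{i\in H:(Ay)_i>0\}$.
2. While $|H|>32m$:
   * (a) Put $\tau=128r/|H|$, and maximize $\sum_i\min\{f_i,\tau\}$ over $\mathcal R(H,m)$.
   * (b) Replace $H$ by $\{i\in H:f_i\ge\tau/2\}$.

**Output:** The set $H$.

---

The search applies Shortlist to both sides of its current estimate. Each pass reconsiders all items, so items lost in one pass can be recovered in the next.

---

**Algorithm 2: BoundarySearch$(X',A,\tilde k,b)$**

**Given:** A set $X'\subseteq X$ and a number $\tilde k$ within $b$ of $|S\cap X'|$.

**Method:** Start with $T=\emptyset$ and $m=|X'|$. While $m\ge2^{14}(\ell r+b)$:

1. Let $H=\text{Shortlist}(X'\setminus T,A,m)\cup\text{Shortlist}(T,-A,m)$.
2. Let $s_\pm=\tilde k-|T\setminus H|\pm(32\ell r+b)$. Find a point of $\mathcal R(H,s_+)$ with $\sum_if_i\ge s_-$.
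3. Replace $T$ by $(T\setminus H)\cup\{i\in H:f_i\ge1/2\}$, and replace $m$ by $m/2$.

**Output:** The set $T$.

---

If a program is infeasible, or a pass of Step 2 in Algorithm 1 fails to halve $H$, we stop and return an arbitrary set. Neither happens on separated inputs that meet the stated size bounds.

**Theorem 3.1.** *Consider the boundary model with any $k\le N/2$, $q\in[0,1/2)$ and $p\in(0,1]$. With probability at least $1-N^{-2}$, whatever the adversary does:*

1. *BoundarySearch$(X,A,k,0)$, which runs in time polynomial in $N$, has error $O(\min\{k,\ell r_p\})$.*
2. *An exhaustive search has error $O(\min\{k,r_p\})$.*

*Proof.* Both error bounds are trivial if $r>N$. Otherwise, apply Lemma 1. The first claim then follows from Proposition 4 in the Appendix and the running-time discussion after it.

For the second claim, return any $k$-set $S'$ that satisfies (P2). Put $U=S\setminus S'$, $V=S'\setminus S$ and $s=|U|=|V|$. Apply (P2) for $S$ to $(\mathbf 1_U,\mathbf 1_V)$, and for $S'$ to $(\mathbf 1_V,\mathbf 1_U)$. The left sides sum to zero. Hence $s^2/2\le r(2s+r)$, which gives $s\le5r$. □

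## 4 Top-K Search Using Adaptively-Chosen Comparisons

Now the adversary fixes $\mathbf C$, after which the algorithm queries entries using its own random coins. We use the definitions of Section 3 with $p=1$, so $A=\mathbf C$ and $\mu=\gamma$.

We first solve the problem on a sample and build one panel on each side of the estimated boundary. Nearly all members of $S$ beat the lower panel, and nearly all non-members lose to the upper panel. Few items do both, and only those need another round.

For a large absolute constant $C_1$, set

$$\rho=\ell r,\qquad m=N^{1/4}\log^2N,\qquad K=\lceil40m/\gamma\rceil,$$

$$t_0=\Big\lceil\frac{C_1}{\gamma^2}\log\frac{2k}\rho\Big\rceil,\qquad t_1=\Big\lceil\frac{C_1}{\gamma^2}\log\frac{2N}\rho\Big\rceil,\qquad t_2=\Big\lceil\frac{C_1}{\gamma^2}\log(2N)\Big\rceil.$$

If $k\le\rho$, or if $N$ is below an absolute constant, we return any $k$-set. Otherwise we proceed as follows.

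---

**Algorithm 3: AdaptiveBoundarySearch$(X,k,q)$**

**Given:** Query access to $\mathbf C$.

**Method:** Start with the active set $H=X$ and the accepted set $I=\emptyset$. While $|H|>\sqrt N$:

1. Form $Z$ by including each item of $H$ independently with probability $\pi=\sqrt N/|H|$. Query all pairs in $Z$, and compute
$$T=\text{BoundarySearch}\big(Z,\mathbf C,\pi(k-|I|),N^{1/4}\log N\big).$$
2. Find a $K$-panel $y$ for $\mathbf C$ on $Z\setminus T$, and a $K$-panel $y'$ for $-\mathbf C$ on $T$.
   * A *win vote* for $i$ is $c_{ij}$, with $j$ drawn from $y/K$.
   * A *loss vote* for $i$ is $-c_{ij}$, with $j$ drawn from $y'/K$.
   * If a side has fewer than $K$ items, its votes are defined to be $+1$.
3. For each $i\in H$, run stages $t=t_0,2t_0,4t_0,\dots$, ending at a decision or after the first stage with $t\ge t_2$. In each stage, draw $t$ fresh votes of each kind.
   * (a) If the win votes average at most $\gamma/8$, reject $i$.
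   * (b) Otherwise, if $t\ge t_1$ and the loss votes average at most $\gamma/8$, add $i$ to $I$.
4. Remove all decided items from $H$.

**Output:** Query all pairs in $H$ and return $I\cup\text{BoundarySearch}(H,\mathbf C,k-|I|,36\rho)$.

---

Outcomes are stored, so no pair is queried twice. The algorithm stops with an arbitrary answer if it would start a fifth round or exceed the budget below.

**Theorem 4.1.** *Consider the boundary model with $k\le N/2$ and $\gamma\ge N^{-1/10}$, where $\mathbf C$ is fixed before the algorithm starts. Algorithm 3 runs in polynomial time and makes*

$$O\Big(\frac N{\gamma^2}\log\Big(2+\frac k{\ell r_1}\Big)\Big)$$

*comparisons. With probability at least $1-1/N$, its error is $O(\ell r_1)$.*

*Proof.* Outside the trivial cases, $r\le\rho<k$, so Lemma 1 applies. Condition on a separated matrix. By Proposition 6 in the Appendix, each round makes at most $9\rho$ wrong decisions and shrinks $H$ by a factor $N^{1/8}$, within the stated order of comparisons. It fails with probability $O(N^{-2})$.

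Thus four rounds suffice, and they make at most $36\rho$ wrong decisions in total. In particular, $k-|I|$ is within $36\rho$ of $|S\cap H|$. The last step makes at most $N$ comparisons and, by Proposition 4, adds $O(\rho)$ errors. □

## 5 Lower Bounds

Fix $q_0>0$ and suppose $q\in[q_0,1/2)$. In this section, $c>0$ and $N_0$ depend only on $q_0$. The proofs are in Sections 7.3 and 7.4.

**Theorem 5.1.** *Let $N\ge N_0$, $k\le N/2$ and $p\in(0,1]$. For every estimator based on randomly-chosen comparisons, some top set and some adversary in the boundary model force expected error at least $c\min\{k,r_p\}$.*

The adversary in this theorem uses its knowledge of the noise. With $p=1$ the estimator sees the whole matrix, so the bound also applies to every adaptive algorithm.

**Theorem 5.2.** *Let $k\le N/2$ and $1\le R\le k/100$. Suppose an adaptive algorithm always makes at most $B$ comparisons and returns a $k$-set. If its expected error is at most $R$ on every instance of the boundary model, then*

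$$B\ge cN\gamma^{-2}\log(k/R).$$

## 6 Conclusions

Top-$k$ search from unrepeatable noisy comparisons does not require a ranking. Independent noise across the boundary is enough. For every fixed error probability in $(0,1/2)$, polynomial-time algorithms attain the minimax error, up to constants, under both random and adaptive sampling.

We do not know whether efficient algorithms must lose the factor $\ell$ as $q$ tends to $1/2$, or whether Theorem 4.1 extends to $\gamma<N^{-1/10}$. The constants are large, and a practical version would need a faster replacement for the relaxation.

## 7 Appendix

### 7.1 Proof of Theorem 3.1

We use Grothendieck's inequality in the following form (see [15]). For every real matrix $M$ and vectors $x_i,y_j$ of norm at most one,

$$\Big|\sum M_{ij}\langle x_i,y_j\rangle\Big|\le2\max_{s_i,t_j\in\{\pm1\}}\sum M_{ij}s_it_j.$$

*Proof of Lemma 1.* Put $L=2+Np\gamma^2$. Then $N/r\le L$ and $p\gamma^2r\ge C_0\log L$.

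On $S\times\bar S$, let $W_{ij}=\Omega_{ij}\xi_{ij}-\mu$. These variables are independent, and $A_{ij}-\mu\ge W_{ij}$ for every choice of the adversary. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb E e^{\lambda W_{ij}}\le e^{p\lambda^2}\qquad(|\lambda|\le1). \tag{2}$$

*Property (P1).* By padding $H$ and using zero vectors, we may assume $|H|=n\ge r$. Fix $a\in[-1,1]^{H\cap S}$ and $b\in\{\pm1\}^{H\setminus S}$. Markov's inequality and (2), with parameter $\alpha\gamma/2$, give

$$\Pr\Big(a^\top Wb>\tfrac12\alpha\mu n\|a\|^2+\tfrac14\mu nr\Big)\le e^{-\alpha p\gamma^2rn/8}\le L^{-\alpha C_0n/8}.$$

Restrict the coordinates of $a$ to multiples of $1/\lceil\sqrt{n/r}\rceil$. The number of triples $(H,a,b)$ is then at most

$$(eN/r)^n\,\big(5\sqrt{N/r}\big)^n\,2^n\le L^{7n}.$$

For large $C_0$, a union bound over these triples and all $n\ge r$ has total probability $O(2^{-r})$.

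Outside this event, take any $a\in[-1,1]^{H\cap S}$. Round its coordinates randomly and without bias to neighboring grid points. The expected squared norm increases by at most $r/4$. Averaging the grid inequalities gives

$$a^\top Wb\le\tfrac12\mu n(\alpha\|a\|^2+r).$$

Now take a test $(a_i),(b_j)$. Grothendieck's inequality, applied to the matrix $\|a_i\|W_{ij}$, yields

$$\Big|\sum W_{ij}\langle a_i,b_j\rangle\Big|\le\mu n\Big(\alpha\sum\|a_i\|^2+r\Big).$$

The same argument applies with the two sides exchanged. Since $\langle a_i,b_j\rangle\ge0$ and $A_{ij}-\mu\ge W_{ij}$, (P1) follows.

*Properties (P2) and (P3).* Both sides of (P2) are affine in each coordinate, so it suffices to consider indicator vectors of sets $U,V$. Put $s=|U|+|V|$. By (2) with $\lambda=-\gamma/2$, (P2) fails for this pair with probability at most $e^{-p\gamma^2r(s+r)/2}$.

The sum in (P3) counts each independent indicator at most twice. Its moment generating function at $1/2$ is therefore at most $e^{p|U||V|}$. So (P3) fails with probability at most $e^{-\mu r(s+r)/2}$.

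Both probabilities are at most $L^{-C_0(s+r)/2}$. The number of pairs of total size $s$ is at most $\binom{2N}s\le(2eN/r)^{s+r}\le L^{4(s+r)}$. Summing over $s$ again gives $O(2^{-r})$. Since $r\ge C_0\log(2+N)$, the lemma follows. □

For the rest of this subsection, $(A,S)$ is separated and all arguments are deterministic. We begin with the panel.

**Proposition 1.** *Suppose $|S\cap H|\le m$, $m\ge r$, and $K=\lceil40m/\gamma\rceil\le|H|$. Let $y$ be a $K$-panel on $H$. Then:*

1. *Fewer than $K$ items of $H$ have $(Ay)_i>0$.*
2. *At most $8r$ items of $S$, counting those outside $H$, have $(Ay)_i\le\mu K/4$.*

*Proof.* If the first claim failed, the indicator vector of $K$ such items would contradict Definition 4.

Let $U$ be the set in the second claim. The weight of $y$ outside $S$ lies between $K-m$ and $K$. Apply (P2) to this part of $y$, and apply (P3) to $U$ and $S\cap H$. After division by $\mu$,

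$$\frac{K|U|}4\ge\frac{|U|(K-m)}2-r(|U|+K+r)-\frac{2m|U|}\gamma-r(|U|+m+r).$$

Since $r\le m\le\gamma K/40$, this gives

$$\Big(\frac14-\frac1{80}-\frac1{20}-\frac1{20}\Big)K|U|\le\frac{43}{40}rK.$$

Hence $|U|\le8r$. □

The next proposition is the main step.

**Proposition 2.** *Suppose $|S\cap H|\le m$, $m\ge4r$, and $n=|H|>32m$. One pass of Step 2 in Algorithm 1 keeps at most $n/2$ items and discards at most $32r$ items of $S$.*

*Proof.* Recall that $\tau=128r/n\le1$. For any feasible point, put

$$g_i=\min\{f_i,\tau\},\qquad \theta_i=g_i/f_i,\qquad G=\sum_ig_i,$$

with $\theta_i=0$ if $f_i=0$. We first show that $G\le32r$.

Define vectors with one additional coordinate:

$$a_i=\frac{\theta_i}{\sqrt2}\Big(1,\,-\frac{v_i}{\sqrt\tau}\Big),\qquad b_j=\frac1{\sqrt2}\Big(\frac{g_j}\tau,\ \frac{\theta_jv_j}{\sqrt\tau}\Big).$$

They form a test, because

$$\|a_i\|^2=\frac{\theta_i}2\Big(\theta_i+\frac{g_i}\tau\Big)\le\theta_i\le1,\qquad \|b_j\|^2=\frac12\Big(\frac{g_j^2}{\tau^2}+\frac{\theta_jg_j}\tau\Big)\le1,$$

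$$\langle a_i,b_j\rangle=\frac{\theta_i\theta_jD_{ji}}{2\tau}\ge0.$$

Also, $\sum_if_i\|a_i\|^2\le G$.

Insert this test into (R2). The coefficient $\theta_i\theta_jD_{ij}D_{ji}$ is symmetric in $i$ and $j$, while $A$ is skew-symmetric. All terms containing $A$ cancel, leaving

$$\sum_{i,j}\theta_i\theta_jD_{ij}D_{ji}\le2\tau n(\alpha G+r). \tag{3}$$

On the other hand, $D_{ij}D_{ji}\ge f_if_j-(f_i+f_j)Y_{ij}$. By (R1),

$$\sum_{i,j}\theta_i\theta_jD_{ij}D_{ji}\ge G^2-2\sum_j\theta_j\sum_ig_iY_{ij}\ge G^2-2\tau mG. \tag{4}$$

Combining (3) and (4) gives $G^2\le2\tau(m+\alpha n)G+2\tau nr$. Therefore

$$G\le2\tau(m+\alpha n)+\sqrt{2\tau nr}\le16r+16r.$$

Now consider the maximizing point. Each retained item contributes at least $\tau/2$ to $G$. So at most $2G/\tau\le n/2$ items are retained.

Let $d$ be the number of discarded items of $S$, and put $\eta=\tau/2$. Mix the maximizing Gram matrix with the true point, using weights $1-\eta$ and $\eta$. The result is feasible and has $f'_i=(1-\eta)f_i+\eta\mathbf 1(i\in S)$.

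Every item has $\min\{f_i',\tau\}\ge(1-\eta)g_i$. A discarded item of $S$ has $f_i'\le\tau$, so its contribution equals $(1-\eta)g_i+\eta$. Optimality gives $G\ge(1-\eta)G+\eta d$. Thus $d\le G\le32r$. □

After Step 1 of Shortlist, at most $40m/\gamma$ items remain, and at most $8r$ items of $S$ have been lost. Step 2 runs at most $\lceil\log_2(1.25/\gamma)\rceil\le\ell-1/2$ times. Consequently,

$$\text{Shortlist returns at most }32m\text{ items and omits at most }32\ell r\text{ items of }S\cap H. \tag{5}$$

We next show how a short list is classified.

**Proposition 3.** *Suppose $s_-\le|S\cap H|\le s_+$. Put $\beta=s_+-s_-$, $n=\max\{|H|,r\}$ and $\nu=\sqrt{\alpha n^2+rn}$. The relaxation $\mathcal R(H,s_+)$ has a point with $\sum_if_i\ge s_-$. For every such point, the set $\{i:f_i\ge1/2\}$ differs from $S\cap H$ in at most $6\beta+4\nu$ items.*

*Proof.* The true point proves existence. For any point as in the statement, put $O=H\setminus S$, $s=|S\cap H|$, and

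$$\Delta=\sum_{j\in O}f_j,\qquad \Gamma=\sum_{j\in O}\sum_{i\in S\cap H}D_{ji}.$$

Apply (R2) with the scalar test that selects the rows in $O$ and the columns in $S\cap H$. This gives

$$\sum_{j\in O,\,i\in S\cap H}D_{ji}(A_{ji}-\mu)\ge-\mu\nu^2.$$

Next apply (P1) with $a_i=v_0-v_i$ and $b_j=v_j$. These vectors have norm at most one, and $\langle a_i,b_j\rangle=D_{ji}\ge0$. Hence

$$\sum_{j\in O,\,i\in S\cap H}D_{ji}(A_{ij}-\mu)\ge-\mu\nu^2.$$

Adding the two inequalities shows that $\Gamma\le\nu^2$.

By Cauchy–Schwarz, $\|\sum_{j\in O}v_j\|\ge\langle v_0,\sum_{j\in O}v_j\rangle=\Delta$. Together with (R1), this gives

$$\Gamma=s\Delta-\sum_{j\in O}\sum_{i\in H}Y_{ji}+\Big\|\sum_{j\in O}v_j\Big\|^2\ge\Delta^2-\beta\Delta.$$

Thus $\Delta\le\beta+\nu$. Moreover,

$$\sum_{i\in S\cap H}(1-f_i)=s-\sum_{i\in H}f_i+\Delta\le\beta+\Delta.$$

So $\sum_{i\in H}|f_i-\mathbf 1(i\in S)|\le3\beta+2\nu$. Every misclassified item contributes at least $1/2$ to this sum. □

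**Proposition 4.** *If $\tilde k$ is within $b$ of $|S\cap X'|$, then BoundarySearch$(X',A,\tilde k,b)$ returns a set that differs from $S\cap X'$ in at most $2^{14}(\ell r+b)$ items.*

*Proof.* Restrict everything to $X'$. We show by induction that $|T\triangle S|\le m$. This holds at the start.

Suppose it holds before a pass. Then $X'\setminus T$ contains at most $m$ items of $S$, and $T$ contains at most $m$ items of $\bar S$. Apply (5) to $(A,S)$ and to $(-A,\bar S)$. We obtain $|H|\le64m$, and at most $32\ell r$ errors of each kind lie outside $H$.

In particular, $|S\setminus H|$ is within $32\ell r$ of $|T\setminus H|$. Hence $s_-\le|S\cap H|\le s_+$. By Proposition 3, the new error is at most

$$64\ell r+12(32\ell r+b)+4\sqrt{\alpha(64m)^2+64rm}\ \le\ 448(\ell r+b)+\frac m8+32\sqrt{rm}.$$

As $m\ge2^{14}(\ell r+b)$, this is at most $m/32+m/8+m/4<m/2$. The induction continues until the loop ends. □

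**Running time.** Algorithm 2 solves $O(\log^2N)$ linear and convex programs. The largest violation of (R2) is the value of a semidefinite program in the Gram matrix of the test. The ellipsoid method [21] therefore applies.

Finite precision can be handled as follows. Keep the Gram conditions and $0\le Y_{ij}\le f_i$ as the domain. The moment matrix of a uniformly random subset is a relative interior point of this domain. Maximize the objective minus $2^N$ times the largest violation of the remaining constraints, to additive accuracy $2^{-N}$. The violation is convex and vanishes at the true point. So the computed point has exponentially small violation, and mixing it with the true point does not increase the penalty. The bounds above change by $o(1)$. This is absorbed by integrality in Proposition 2 and by the slack in Proposition 4.

### 7.2 Proof of Theorem 4.1

Fix a separated pair $(\mathbf C,S)$, and let $N$ be large. We analyze one round, conditional on a history with at most $36\rho$ wrong decisions. Note that $\rho=O(N^{1/5}\log^2N)$, so $m\ge r$.

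Let $w_i$ and $w_i'$ be the means of the win and loss votes for item $i$. Call $i\in H$ *ambiguous* if $i\notin S$ and $w_i>\gamma/16$, or if $i\in S$ and $w_i'>\gamma/16$.

**Proposition 5.** *With probability $1-O(N^{-2})$ over the sample, $|Z|\le2\sqrt N$ and:*

1. *All but $8r$ items of $S$ have $w_i>\gamma/4$, and all but $8r$ items of $\bar S$ have $w_i'>\gamma/4$.*
2. *At most $|H|N^{-1/8}$ items are ambiguous.*

*Proof.* Bernstein's inequality gives, with the required probability, $|Z|\le2\sqrt N$ and

$$\big||S\cap Z|-\pi(k-|I|)\big|\le O\big(N^{1/4}\sqrt{\log N}\big)+36\rho\le N^{1/4}\log N.$$

By Proposition 4, $|T\triangle(S\cap Z)|\le m$. The first claim follows from Proposition 1, applied to $(\mathbf C,S)$ and $(-\mathbf C,\bar S)$. It is immediate for a side whose votes are constant.

For the second claim, we count ambiguous non-members. Members are handled symmetrically. For a list $J$ of $t_*=\lceil C_1\gamma^{-2}\log N\rceil$ items, with repetition allowed, define

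$$F_J=\Big\{i\in H\setminus S:\ \frac1{t_*}\sum_{j\in J}c_{ij}>\frac\gamma{32}\Big\}.$$

These sets, together with $H\setminus S$, form a family of at most $N^{t_*}+1$ sets. The family is fixed before $Z$ is drawn. For each member $F$, Chernoff's bound gives $\Pr(|F\cap Z|\le\pi|F|/2)\le e^{-\pi|F|/8}$. So, with probability $1-O(N^{-2})$, all members satisfy

$$\pi|F|\le2|F\cap Z|+8(t_*+2)\log N. \tag{6}$$

Suppose the panel $y$ exists. Sampling from $y/K$ and applying Hoeffding's inequality shows that some list $J$ approximates every $w_i$ to within $\gamma/64$. The set $F=F_J$ contains all ambiguous non-members, and each of its items has $w_i>0$. At most $m$ of its items lie in $T$. By Proposition 1, fewer than $K$ lie in $Z\setminus T$.

If instead $|Z\setminus T|<K$, take $F=H\setminus S$. In both cases $|F\cap Z|\le m+K$. By (6) and $\gamma\ge N^{-1/10}$,

$$\frac{|F|}{|H|}=O\Big(\frac{m+K+t_*\log N}{\sqrt N}\Big)=O(N^{-3/20}\log^2N).$$

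For large $N$, this is at most $N^{-1/8}/2$. □

**Proposition 6.** *With probability $1-O(N^{-2})$, the round makes at most $9\rho$ wrong decisions, leaves at most $|H|N^{-1/8}$ items active, and uses $O(N\gamma^{-2}\log(2k/\rho))$ comparisons.*

*Proof.* Condition on a sample satisfying Proposition 5. The matrix and the panels are now fixed, and votes are independent because the voters are drawn independently. An average of $t$ votes deviates from its mean by $\gamma/16$, in a given direction, with probability at most $e^{-\gamma^2t/512}$.

*Wrong decisions.* Sum this bound over the stages, with $C_1$ large. A member with $w_i>\gamma/4$ is rejected with probability at most $\rho/(10k)$. A non-member with $w_i'>\gamma/4$ is accepted with probability at most $\rho/(10N)$, since acceptance requires $t\ge t_1$.

These mistakes are independent and their expected number is at most $\rho/5$. Their number exceeds $\rho$ with probability at most $(e/5)^\rho\le N^{-2}$. Adding the exceptional items of Proposition 5 gives at most $\rho+16r\le9\rho$ wrong decisions.

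*Remaining items.* An unambiguous item survives the last stage with probability at most $N^{-3}$. With probability at least $1-N^{-2}$, only ambiguous items remain.

*Comparisons.* An unambiguous non-member survives stage $t$ with probability at most $e^{-\gamma^2t/512}$, so its expected cost is $O(t_0)$. In the same way, an unambiguous member has expected cost $O(t_1)$. Every item costs at most $O(t_2)$. The expected total is therefore

$$O(Nt_0+kt_1+N^{7/8}t_2)=O\big(N\gamma^{-2}\log(2k/\rho)\big),$$

where we used $k\log(N/k)\le N$.

The costs of different items are independent. By Hoeffding's inequality, with probability at least $1-N^{-2}$ their sum exceeds its mean by at most $O(t_2\sqrt{N\log N})=o(N\gamma^{-2})$. The pairs within $Z$ add $O(N)$ comparisons. □

### 7.3 Proof of Theorem 5.1

The adversary will find $u$ non-members whose comparisons with $u$ members look almost like fair coins. It then erases every other difference between the two groups.

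Let $u=\lceil c_1\min\{k,r_p\}\rceil$, where $c_1\le1$ is a small constant. Fix a set $S_0$ of $k-u$ items. Choose $U$ uniformly among the $u$-subsets of $X\setminus S_0$, and put $S=S_0\cup U$.

Let $\lambda=-\log(1-\gamma^2)$. Since $q\ge q_0$, there is a constant $C_2=C_2(q_0)$ with $e^{2\lambda}-1\le C_2\gamma^2$. Set $M=100\exp(C_2p\gamma^2u)$.

**Selecting non-members.** Condition on $U$ and $\Omega$. For $j\notin S$, let $z_j\in\{\pm1\}^d$ list the signs $\xi_{ij}$ on its $d$ observed pairs with $U$. Let $P$ be the law of $z_j$, and let $Q$ be the uniform law on $\{\pm1\}^d$. Define

$$\mathcal G=\{z:Q(z)\le MP(z)\},\qquad Q'(z)=Q(z)\mathbf 1(z\in\mathcal G)+Q(\mathcal G^c)P(z).$$

Then $Q'$ is a probability distribution and $Q'\le(M+1)P$. Mark $j$ with probability $Q'(z_j)/((M+1)P(z_j))$. Whatever $\Omega$ is, non-members are marked independently with probability $1/(M+1)$. Given that $j$ is marked, $z_j$ has law $Q'$.

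Let $\mathcal E$ be the event that at least $u$ items are marked. With $x=Np\gamma^2$, we have

$$M\le100e^{C_2}(2+x)^{c_1C_2},\qquad \frac uN\le c_1\min\Big\{1,\frac{\log(2+x)}x\Big\}+\frac1N.$$

Since $x\le N$, taking $c_1$ small and $N_0$ large gives $8u(M+1)\le N$. The expected number of marked items is then at least $4u$. By Chebyshev's inequality, $\Pr(\mathcal E)\ge1/2$.

**The comparison matrix.** On $\mathcal E$, choose a uniform $u$-subset $V$ of the marked items, and put $T=U\cup V$. Set the outcomes as follows:

* Keep $c_{ij}=\xi_{ij}$ on $U\times V$.
* Use independent fair coins within $U$ and within $V$.
* Let $S_0$ beat all other items, and let $T$ beat all items outside $S_0\cup T$.
* Decide all remaining pairs by item index.

This obeys Definition 1. Off $\mathcal E$, use any permitted matrix.

Condition on $\mathcal E$ and $T$. The set $U$ is uniform among the $u$-subsets of $T$. The matrix $\Omega$ keeps its original law and is independent of $U$.

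**Information about $U$.** Markov's inequality gives $Q(\mathcal G^c)\le\mathbb E_Q[Q/P]/M=e^{\lambda d}/M$. Also, $\mathrm{KL}(P\|Q)\le\gamma^2d\le\lambda d$. By convexity,

$$\mathrm{KL}(Q'\|Q)\le Q(\mathcal G)\log\frac1{Q(\mathcal G)}+Q(\mathcal G^c)\lambda d\le Q(\mathcal G^c)(1+\lambda d)\le\frac{e^{2\lambda d}}M.$$

As $d$ is binomial with parameters $u$ and $p$, the expectation of the right side is at most $1/100$.

Compare the data with a reference law in which all pairs within $T$ are fair coins and everything else is unchanged. This law does not depend on $U$. For each $U$, the divergence of the data from it is at most $u/100$. The mutual information between $U$ and the data is therefore at most $u/100$. The entropy of $U$ given the data is at least

$$\log\binom{2u}u-\frac u{100}\ge0.68u.$$

Let $\varepsilon$ be the average probability that an item of $T$ is misclassified. By Fano's inequality for each item and concavity, the same entropy is at most $2u\,h(\varepsilon)$, where $h$ is the binary entropy function. Since $h(0.1)<0.33$, we get $\varepsilon>0.1$.

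The unconditional expected error is thus at least $\Pr(\mathcal E)\cdot0.2u\ge u/10$. Some fixed choice of $U$ attains this average. □

### 7.4 Proof of Theorem 5.2

Set aside $k$ *buffer* items, ordered among themselves without error. Label each of the other $n=N-k$ items *good* independently with probability $\pi=k/(4n)\le1/4$, and *bad* otherwise.

Draw the remaining comparisons independently. A good item beats a buffer or bad item with probability $1-q$. A buffer item beats a bad item with probability $1-q$. Two good items, or two bad items, are compared by a fair coin.

Let $G$ be the number of good items. If $G\le k$, this is an instance of the boundary model, with $S$ made up of the good items and the first $k-G$ buffer items. If $G>k$, the output omits at most $G$ good items and includes at most $k<G$ bad ones. Moreover,

$$\mathbb E[2G\,\mathbf 1(G>k)]\le\frac k2\Big(\frac e4\Big)^k\le\frac12.$$

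Let $a$ be the probability that an item is omitted given that it is good. Let $b$ be the probability that it is included given that it is bad. Both are averaged over the $n$ labeled items. Then

$$n\pi a+n(1-\pi)b\le R+\tfrac12,$$

so $a\le6R/k$ and $b\le2R/k\le1/50$.

For a labeled item $j$, let $P_j^0$ and $P_j^1$ be the laws of the algorithm's coins and transcript when $j$ is bad and good, respectively. Let $N_j$ count the queried pairs that contain $j$. With the other labels fixed, changing the label of $j$ affects only these pairs. Each contributes divergence at most $C_3\gamma^2$, where $C_3=C_3(q_0)$. The chain rule and convexity give

$$\mathrm{KL}(P_j^0\|P_j^1)\le C_3\gamma^2\,\mathbb E[N_j\mid j\text{ is bad}].$$

Since $\sum_jN_j\le2B$, the average of these divergences is at most $8C_3\gamma^2B/(3n)$.

Finally, apply data processing to the event that $j$ is omitted, and average using joint convexity. The average divergence is at least

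$$(1-b)\log\frac1a-\log2\ \ge\ 0.98\log\frac k{6R}-\log2\ \ge\ \frac13\log\frac kR,$$

where we used $k/R\ge100$. As $n\ge N/2$, the theorem follows. □
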